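# The exact detection boundary for significance testing in sparse quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hypothesis that the conditional $\tau$-quantile of a response does not depend on a predictor $Z$ and is linear in at most $k$ out of $p$ further covariates. The conditional distribution is otherwise unrestricted. The covariates are independent standard normal, and the alternatives are smooth location models in which $Z$ is independent of them. For $k=p^{\theta+o(1)}$ with $\theta<1/2$ and $n^{1/3}\ll k\log p\ll n/\log n$, we find the effect size at which the best attainable power, under the least favourable regression vector, jumps from the nominal level to one. It is an explicit multiple of $(k\log(p/k)/n)^{3/4}$. For $\theta\le 1/25$ the multiple is given by the constant in Kiefer's law for the Bahadur remainder. For larger $\theta$ it is strictly smaller, and its form changes again at $\theta=1/4$. In particular, the parametric rate is unattainable in this range. A Kolmogorov–Smirnov type test with finite sample level attains the optimal order, and the parametric rate when $k\log p=O(n^{1/3})$ and $\log n=O(\log p)$.

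## 1 Introduction

Quantile regression models one conditional quantile and leaves the rest of the conditional distribution free. When many covariates have been recorded, a basic question is whether a given predictor $Z$ still matters for that quantile after adjusting for the others. One would like to know how small an effect can be detected, and how much the adjustment costs.

For a fixed number of adjustment covariates, Jeong et al. (2012) proposed a test based on kernel smoothing. Volgushev et al. (2013) used an empirical process marked by the signs of quantile residuals. Under smoothness conditions they obtained power against alternatives of any size $a_n$ with $a_n\sqrt n\to\infty$. For $p$ covariates of which only $k$ are relevant, estimation was studied by Belloni and Chernozhukov (2011). Belloni et al. (2015) obtained root-$n$ inference in sparse homoscedastic median regression when $(k\log p)^3=o(n)$. Conditions of this cubic type make a remainder of the kind found by Bahadur (1966) and Kiefer (1967) negligible. They are sufficient conditions for particular procedures.

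Lower bounds are better understood for the mean. There a term of order $k\log p/n$ is unavoidable when the design distribution is unknown, and it disappears when that distribution is known [see Cai and Guo (2017)]. Exact constants are available for the different problem of testing whether the whole regression vector vanishes [see Ingster et al. (2010) and Arias-Castro et al. (2011)]. For quantiles, the closest lower bound known to us is due to Ai et al. (2026). They show that the discontinuity of the quantile score can raise $L^2$ separation rates in instrumental variable models over Sobolev classes, and they match their rates up to logarithms.

We show that, when only the quantile restriction is assumed under the null hypothesis, the Bahadur–Kiefer remainder limits every test. We also compute the limit exactly. For independent standard normal covariates, a randomized predictor $Z$, smooth location alternatives, $k=p^{\theta+o(1)}$ with $\theta<1/2$, and $n^{1/3}\ll k\log p\ll n/\log n$, the detection boundary is

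$$
\kappa(\theta)\Big(\frac{\tau(1-\tau)}{\pi A^2B}\Big)^{1/4}\Big(\frac{k\log(p/k)}{n}\Big)^{3/4}.
$$

Here $A$ and $B$ are two moments of the alternative and $\kappa$ is explicit. It equals Kiefer's constant $2^{5/4}3^{-3/4}$ exactly when $\theta\le1/25$. In contrast to mean regression, knowledge of the design does not move the boundary.

The model and the test are introduced in Section 2, and the results are stated in Section 3. Section 4 gives an example and discusses the scope of the results. The proofs are in Appendix A and rely on three lemmas established in Appendix B.

## 2 Model, assumptions and test statistic

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,Z)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$. The dimension $q$ and the numbers $\tau,\alpha\in(0,1)$ are fixed, while $p$ and $k\ge1$ depend on $n$. Let $\Theta$ be the set of $\vartheta=(m,\beta)\in\mathbb R\times\mathbb R^p$ such that $\beta$ has at most $k$ nonzero entries, and put $q_\vartheta(x)=m+\beta^tx$. The null hypothesis is

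$$
H_0:\quad P(Y\le q_\vartheta(X)\mid X,Z)=\tau\ \text{ a.s. for some }\vartheta\in\Theta. \tag{2.1}
$$

We consider the alternatives

$$
Y=q_{\vartheta_0}(X)+a_nh(Z)+\varepsilon,\qquad 0<a_n\to0, \tag{2.2}
$$

where $\vartheta_0=(m_0,\beta_0)\in\Theta$ may depend on $n$. They satisfy the following conditions.

**(A1)** $X\sim\mathcal N(0,I_p)$ is independent of $(Z,\varepsilon)$, and the law of $(Z,\varepsilon)$ does not depend on $n$.

**(A2)** The conditional distribution function $F(\cdot|z)$ of $\varepsilon$ satisfies $F(0|z)=\tau$. Its density $f(\cdot|z)$ is bounded and Lipschitz continuous, uniformly in $z$. The function $f(z):=f(0|z)$ is bounded away from zero.

**(A3)** Each of $h$ and $z\mapsto f(z)$ has the form $z\mapsto\int I\{z\le z'\}\,d\lambda(z')$ for a finite signed measure $\lambda$ on $(-\infty,\infty]^q$. Moreover, $E[f(Z)h(Z)]=0$ and $h(Z)$ is not almost surely zero.

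The representation in (A3) holds if $Z$ takes finitely many values, or if $h$ and $f$ are smooth functions on a cube. The centering can be achieved by changing $m_0$. Define

$$
A=E[f(Z)h^2(Z)],\qquad B=E[f^2(Z)],\qquad H=k\log(p/k),\qquad s=\sqrt{H/n}.
$$

The dimensions satisfy

**(D1)** $\log k/\log p\to\theta\in[0,1/2)$ and $\log n=O(\log p)$;

**(D2)** $H\log n=o(n)$.

In particular $H\asymp k\log p\to\infty$, $k=o(H)$ and $s\to0$.

Let $\mathcal P_0$ be the set of all laws that satisfy (2.1) and under which $X\sim\mathcal N(0,I_p)$. The *power envelope* $\Pi_n$ is the supremum of the power at (2.2) over all possibly randomized tests of level $\alpha$ on $\mathcal P_0$. These tests may depend on the alternative.

For $0<\gamma<1$ and $\eta>0$ we also consider a much smaller class $\mathcal P_0(\gamma,\eta)\subset\mathcal P_0$. In this class $(X,Z)$ has the same law as in (2.2), and the conditional density of $Y-q_\vartheta(X)$ given $(X,Z)$ is within distance $\eta$ of $f(\cdot|Z)$ in the Hölder norm

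$$
\|g\|_\infty+\sup_{y\ne y'}|g(y)-g(y')|/|y-y'|^\gamma .
$$

To construct a test, fix a deterministic reference vector $\beta^*$, for instance $\beta^*=0$. With $S_i(\vartheta)=I\{Y_i\le q_\vartheta(X_i)\}$ put

$$
K_n(\vartheta)=\sup_{t,z}\Big|\frac1n\sum_{i=1}^n(S_i(\vartheta)-\tau)\,I\{(\beta-\beta^*)^tX_i\le t\}\,I\{Z_i\le z\}\Big|,
$$

$$
M_n(\vartheta)=\sup_{\vartheta'\in\Theta}\Big|\frac1n\sum_{i=1}^n(S_i(\vartheta)-\tau)\operatorname{sign}\big(q_\vartheta(X_i)-q_{\vartheta'}(X_i)\big)\Big|.
$$

Critical values are obtained by replacing the $S_i(\vartheta)$ with independent Bernoulli($\tau$) variables and taking $(1-\alpha/2)$-quantiles conditionally on the covariates. Let $\hat\Theta$ be the set of $\vartheta\in\Theta$ for which neither statistic exceeds its critical value. We

$$
\text{reject } H_0 \text{ if } \hat\Theta=\emptyset. \tag{2.3}
$$

The statistic $K_n$ is modelled on the process of Volgushev et al. (2013). Inverting a Bernoulli pivot is the approach of Chernozhukov et al. (2009). The statistic $M_n$ only serves to localize $\hat\Theta$.

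## 3 Main asymptotic results

Let

$$
\rho(\theta)=\begin{cases}(1-\sqrt\theta)^2,&0\le\theta\le1/4,\\ 1/2-\theta,&1/4<\theta<1/2,\end{cases}
\qquad\qquad \bar\rho=\frac{\rho(\theta)}{1-\theta}.
$$

The function $\rho$ is the detection boundary for sparse normal mixtures [see Ingster (1997) and Donoho and Jin (2004)]. Put $\Psi(x)=2^{1/4}|x_0|^{1/2}(|x_1|+|x_2|)$ and

$$
\kappa(\theta)=\max\{\Psi(x):\ x_0^2+x_1^2+x_2^2\le1,\ \ x_0^2+x_1^2\le\bar\rho\}. \tag{3.1}
$$

Without the second constraint, the unique maximizer in the positive orthant is $x_0=x_1=x_2=3^{-1/2}$. This point is feasible if and only if $\bar\rho\ge2/3$, that is, $\theta\le1/25$. In that case

$$\kappa(\theta)=2^{5/4}3^{-3/4}.$$

For $\theta>1/25$ the value is strictly smaller. Since $\Psi$ is log-concave on the positive orthant, both constraints then bind, and differentiation gives the maximizer

$$
x_2=\sqrt{1-\bar\rho},\qquad x_1=\frac{\sqrt{1+23\bar\rho}-\sqrt{1-\bar\rho}}6,\qquad x_0=\sqrt{\bar\rho-x_1^2}.
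$$

Finally, define

$$
c_*=\Big(\frac{\tau(1-\tau)}{\pi A^2B}\Big)^{1/4},\qquad a_n^*=\kappa(\theta)\,c_*\Big(\frac Hn\Big)^{3/4}.
$$

**Theorem 3.1** *Assume (A1)–(A3), (D1) and (D2).*

*(a) If $\beta_0=0$ and $\limsup a_n/a_n^*<1$, then $\Pi_n\to\alpha$. This remains true if the level is only required on $\mathcal P_0(\gamma,\eta)$, for any fixed $\gamma<1/2$ and $\eta>0$.*

*(b) If $\liminf a_n/a_n^*>1$ and $a_n\sqrt n\to\infty$, then $\Pi_n\to1$ for every sequence $\vartheta_0\in\Theta$.*

The second condition in (b) follows from the first when $H/n^{1/3}\to\infty$. The next result shows that the optimal order can be attained without knowing the alternative.

**Theorem 3.2** *(a) For every $n$, the test (2.3) has level $\alpha$ under all laws satisfying (2.1), whatever the distribution of $(X,Z)$.*

*Now assume (A1)–(A3), (D1), (D2) and $a_n\sqrt n\to\infty$.*

*(b) There is a constant $C_0$ such that the power of (2.3) tends to one, uniformly in $\vartheta_0\in\Theta$, if $a_n\ge C_0(H/n)^{3/4}$.*

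*(c) If $\beta_0=\beta^*$, the power tends to one as soon as $\liminf a_n(H/n)^{-3/4}>2^{5/4}3^{-3/4}c_*$.*

Thus, for $\theta\le1/25$, the single test with $\beta^*=0$ attains the exact boundary at the least favourable point $\beta_0=0$. It does so for all $h$ and all error laws allowed by our assumptions.

**Corollary 3.3** *Assume (A1)–(A3), (D1) and (D2). Level $\alpha$ tests whose power tends to one against all alternatives (2.2) with $a_n\sqrt n\to\infty$ exist if and only if $(k\log p)^3=O(n)$.*

Sufficiency is Theorem 3.2(b). For necessity, apply Theorem 3.1(a) with $a_n=a_n^*/2$ along a subsequence on which $H^3/n\to\infty$.

**Remark 3.4** Kiefer (1967) showed that the Bahadur remainder of a sample quantile, multiplied by the density, has the almost sure upper envelope
$$2^{5/4}3^{-3/4}(\tau(1-\tau))^{1/4}(\log\log n/n)^{3/4}.$$
If $f$ is constant and $\theta\le1/25$, the standard deviation of $a_n^*fh(Z)$ equals this expression with $H$ in place of $\log\log n$, multiplied by $\pi^{-1/4}$.

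**Remark 3.5** Formula (3.1) can be read as follows. A least favourable null law tilts the quantile in an unknown sparse direction. It also changes the density in a thin layer around the tilted hyperplane, so as to cancel the effect of $Z$.

The variable $x_0$ measures the tilt. The variables $x_1$ and $x_2$ measure the parts of the change that are linear and nonlinear in $X$. The first constraint keeps the total information below the entropy $H$ of the direction. The second keeps the linear terms from being detected through marginal correlations.

## 4 An example and the scope of the results

Consider median regression with standard normal errors independent of $Z$, a fair coin $Z\in\{-1,1\}$ and $h(z)=z$. Then

$$
a_n^*=\pi^{1/4}\kappa(\theta)\big(k\log(p/k)/n\big)^{3/4}.
$$

Here $\kappa\approx1.04$ on $[0,1/25]$, $\kappa(1/4)\approx0.94$, and $\kappa(\theta)\to0$ as $\theta\uparrow1/2$. In the same randomized experiment, the analogous hypothesis for the mean implies $E[YZ]=0$. Under moment bounds it can therefore be tested against these alternatives at the parametric rate, for all $k$ and $p$.

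Theorem 3.1(a) also applies to confidence intervals. Suppose an interval for the coefficient of $Z$ has coverage $1-\alpha$ in all sparse linear median models with this design, and let the data satisfy $Y=\varepsilon$. Apply the theorem to $Y\pm ca_n^*Z$ with fixed $c<1$. It follows that the interval contains both points $\pm ca_n^*$ with probability at least $1-2\alpha-o(1)$.

The results have the following limitations.

- We do not treat $\theta\ge1/2$ or correlated covariates.
- The lower bound makes no claim about null models with a uniform Lipschitz bound on the density, or with errors independent of $X$ as in Belloni et al. (2015).
- The test that attains the constant for $\theta>1/25$ uses the alternative.
- The tests search over all supports, and we make no claim of computational efficiency.

## A Appendix: Proofs

We write $\mathbb P_n$ for the sample mean, $\phi$ and $\Phi$ for the standard normal density and distribution function, and "w.h.p." for "with probability tending to one". Outer probabilities are used where needed. All arguments hold along arbitrary sequences $\vartheta_0$ and along subsequences.

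Put $a=a_n$ and $Y^\circ=Y-q_{\vartheta_0}(X)$. Let $J_0$ be the support of $\beta_0$, and let $\mathcal B$ be the set of unit vectors with at most $k$ nonzero entries outside $J_0$. For $\vartheta\in\Theta$ write

$$
q_\vartheta(X)-q_{\vartheta_0}(X)=\nu+\sigma W=:T,\qquad \sigma\ge0,\quad W=b^tX,\quad b\in\mathcal B,
$$

with an arbitrary fixed $b$ if $\sigma=0$. Put $S=I\{Y^\circ\le T\}$ and $\bar S(y)=P(T\ge y)$. Under (2.2), $W$ is standard normal and independent of $(Y^\circ,Z)$, so $\bar S(Y^\circ)=E[S\mid Y^\circ,Z]$. We abbreviate $\bar S(Y^\circ)$, $h(Z)$ and $f(Z)$ by $\bar S$, $h$ and $f$.

**Lemma A.1** *Assume (A1)–(A3), (D1), (D2), $a\sqrt n\to\infty$ and $\liminf as^{-3/2}>0$. Under (2.2),*

$$
\mathbb P_n[(S-\bar S)h]=aA+o_P(a)\quad\text{uniformly over }\vartheta\in\hat\Theta. \tag{A.1}
$$

*There is a constant $C_0$ such that $\hat\Theta=\emptyset$ w.h.p. if $a\ge C_0s^{3/2}$. If $a\le C_0s^{3/2}$, there is a constant $C_1$ such that w.h.p. all $\vartheta\in\hat\Theta$ satisfy*

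$$
|\nu|\le C_1s,\qquad s/C_1\le\sigma\le C_1s. \tag{A.2}
$$

**Proof.** Orthants in $\mathbb R^{q+1}$ form a VC class of fixed dimension, and the functions in $M_n$ produce at most $e^{CH}$ sign patterns on the sample. By the usual maximal inequalities and Markov's inequality, the two critical values are at most $Cn^{-1/2}$ and $Cs$. These bounds hold for all $\vartheta$ and all values of the covariates.

Take $\vartheta'=\vartheta_0$ in $M_n$. By Lemma B.1(a), w.h.p. all $\vartheta\in\hat\Theta$ satisfy $E[(S-\tau)\operatorname{sign}T]\le Cs$. On the other hand, (A2) gives

$$
E[(S-\tau)\operatorname{sign}T]=E[(F(T-ah|Z)-\tau)\operatorname{sign}T]\ge c\min(|\nu|+\sigma,1)-Ca .
$$

Hence $|\nu|+\sigma\le C(s+a)$ on $\hat\Theta$.

By (A3) and the bound on $K_n$, we have $\mathbb P_n[(S-\tau)h]=O(n^{-1/2})$ on $\hat\Theta$. Each $\bar S$ is a mixture of indicators of half-lines. Therefore $(\mathbb P_n-E)[(\bar S-\tau)h]=O_P(n^{-1/2})$ uniformly in $\vartheta$. A Taylor expansion and $E[fh]=0$ yield

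$$
E[(\bar S-\tau)h]=E[fh\,(T-ah)]+O(s^2+a^2)=-aA+o(a).
$$

Together these facts prove (A.1).

The variable $(S-\bar S)h$ is centered, with variance $E[h^2\bar S(1-\bar S)]\le C\sigma$. By Lemma B.1(a) and (A.1), w.h.p. a nonempty $\hat\Theta$ forces $a\le C(s\sqrt{s+a}+s^2)$. This is impossible if $a\ge C_0s^{3/2}$ and $C_0$ is large. Similarly, an element of $\hat\Theta$ with $\sigma\le s/C_1$ forces $a\le C(C_1^{-1/2}s^{3/2}+s^2)$, which is impossible for large $C_1$. $\Box$

Fix a small $\delta>0$. For $(\nu,\sigma)$ satisfying (A.2), let $(\bar\nu,\bar\sigma)$ be a nearest point of the grid $\delta s\mathbb Z^2$. Define $\bar c=(2\sqrt\pi/(A\bar\sigma))^{1/2}$ and

$$
g_0=\frac{(\tau-I\{Y^\circ\le0\})f}{\sqrt{\tau(1-\tau)B}},\qquad g_1=\bar c\,\phi\Big(\frac{Y^\circ-\bar\nu}{\bar\sigma}\Big)h,
$$

$$
\zeta_0=g_0W,\qquad\zeta_1=g_1W,\qquad\zeta_2=\bar c\,(S-\bar S)h-\zeta_1,\qquad x_j=\frac{\mathbb P_n\zeta_j}{\sqrt2\,s}.
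$$

The number of different functions $g_1$ is bounded in $n$.

**Lemma A.2** *In the setting of Lemma A.1 let $a\le C_0s^{3/2}$ and $\beta^*=\beta_0$. There is a constant $C$, not depending on $\delta$, such that w.h.p. all $\vartheta\in\hat\Theta$ satisfy*

$$
\|x\|\le1+C\sqrt\delta,\qquad a\le c_*s^{3/2}\big(\Psi(x)+C\sqrt\delta\big).
$$

**Proof.** The $\zeta_j$ are centered. Suppose first that $(\nu,\sigma)$ is a grid point. The identity $E[I\{W\ge u\}W]=\phi(u)$ shows that $E[\zeta_2W\mid Y^\circ,Z]=0$. Thus $\zeta_2$ is uncorrelated with $\zeta_0$ and $\zeta_1$. Since

$$
\int\phi^2=\frac1{2\sqrt\pi},\qquad\int\Phi(1-\Phi)=\frac1{\sqrt\pi}, \tag{A.3}
$$

a substitution gives $E\zeta_1^2\to1$ and $E(\zeta_1+\zeta_2)^2\to2$. Also $E\zeta_0^2\to1$ and $E\zeta_0\zeta_1=O(\sqrt s)$. The covariance matrix of $\zeta=(\zeta_0,\zeta_1,\zeta_2)$ therefore tends to the identity.

The set $\mathcal B$ is a union of at most $\binom pk$ spheres of dimension less than $2k$. Choose a $\delta$-net in each sphere. This gives at most $\binom pk(3/\delta)^{2k}=e^{(1+o(1))H}$ points. Apply Lemma B.1(b) to $u^t\zeta$, with $u$ in a $\delta$-net of the unit sphere of $\mathbb R^3$. A union bound shows that w.h.p. $\|x\|\le1+C\delta$ at all grid and net points.

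Now replace a general $(\nu,\sigma,b)$ satisfying (A.2) by its grid point and a net point in the same sphere. By Lemma B.1(c) with $\chi(w)=w$, the means $\mathbb P_n\zeta_0$ and $\mathbb P_n\zeta_1$ change by at most $C\delta s$. The variable $T$ changes by at most $C\delta s$ in $L^1$, so the change in $(S-\bar S)h$ has second moment at most $C\delta s$. By Lemma B.1(a), $\bar c\,\mathbb P_n[(S-\bar S)h]$ changes by at most $C\sqrt\delta s+o(s)$. This proves the first assertion.

For the second, let $\psi(w)=\max(-M,\min(w,M))$, where $M$ is chosen so that $E(W-\psi(W))^2\le\delta^2$. Since $\beta^*=\beta_0$, the product $f\psi(W)$ is a signed mixture of the indicators in $K_n$, with bounded total mass. Hence $\mathbb P_n[(S-\tau)f\psi(W)]=O(n^{-1/2})=o(s)$ on $\hat\Theta$. Write

$$
(S-\tau)f\psi(W)=(S-I\{Y^\circ\le0\})f\psi(W)-\sqrt{\tau(1-\tau)B}\;g_0\psi(W).
$$

The first term has mean $\sigma BE[W\psi(W)]+O(s^2)$ and second moment $O(s)$. By Lemma B.1(a), its sample mean is $\sigma B+O(\delta s)$. By Lemma B.1(c), $\mathbb P_n[g_0\psi(W)]=\mathbb P_n\zeta_0+O(\delta s)$. It follows that

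$$
\bar\sigma=s\Big(x_0\sqrt{2\tau(1-\tau)/B}+O(\delta)\Big).
$$

Finally, (A.1) reads $a(1+o_P(1))=(\bar\sigma/(\sqrt\pi A))^{1/2}s\,(x_1+x_2)$. Substituting the expression for $\bar\sigma$ completes the proof. $\Box$

**Proof of Theorem 3.2.** If $\vartheta$ satisfies (2.1), the $S_i(\vartheta)$ are independent Bernoulli($\tau$) variables given the covariates. Hence $P(\vartheta\notin\hat\Theta)\le\alpha$, which proves (a). Part (b) is contained in Lemma A.1.

For (c) we may assume $a\le C_0s^{3/2}$. The function $\Psi$ is homogeneous, and its maximum on the unit ball is $2^{5/4}3^{-3/4}$. For small $\delta$ the two inequalities of Lemma A.2 are therefore incompatible, so $\hat\Theta=\emptyset$ w.h.p. $\Box$

**Proof of Theorem 3.1(b).** Take $\beta^*=\beta_0$ and construct $\hat\Theta$ with $\alpha/2$ in place of $\alpha$. By Theorem 3.2 it remains to consider $\theta>1/25$ and $a\le C_0s^{3/2}$.

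Let $\mathcal G$ consist of the variables $u_0g_0+u_1g_1$, where $g_1$ ranges over its possible choices and $(u_0,u_1)$ over a $\delta$-net of the unit circle. The cardinality of $\mathcal G$ is bounded. Each $g\in\mathcal G$ satisfies $|g|\le Cs^{-1/2}\le n^{1/4}$ for large $n$, and $Eg^2\to1$ under (2.2).

Put $U_g=\sqrt n\,\mathbb P_n[gX]$ and $\rho_1=\rho(\theta)+\delta$. Let $\mathcal E(g)$ be the event of Lemma B.3 for $G=g$. Write $b'$ for $b$ with its entries in $J_0$ set to zero. We reject if all events $\mathcal E(g)$ occur and no $\vartheta\in\hat\Theta$ satisfies

$$
b'^tU_g<\sqrt{2\rho_1k\log p}\quad\text{for all }g\in\mathcal G. \tag{A.4}
$$

Consider any sequence of laws in $\mathcal P_0$, with true parameters $\vartheta$. The corresponding $b'$ is deterministic and has at most $k$ nonzero entries. Rejection requires either that $\vartheta\notin\hat\Theta$, or that $\vartheta$ violates (A.4) for some $g$ although $\mathcal E(g)$ occurs. By Lemma B.3(b), this has probability at most $\alpha/2+o(1)$. The test therefore has level $\alpha$ for large $n$.

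Under (2.2), all events $\mathcal E(g)$ occur w.h.p. by Lemma B.3(a). The restriction of $U_g$ to $J_0$ has norm $O_P(\sqrt k)=o_P(\sqrt H)$. For the function $g_1$ belonging to $\vartheta$ we have $u_0x_0+u_1x_1=b^tU_g/\sqrt{2H}$. Hence w.h.p. every $\vartheta\in\hat\Theta$ that satisfies (A.4) has $x_0^2+x_1^2\le\bar\rho+C\delta$.

By Lemma A.2, the vector $x/(1+C\sqrt\delta)$ is then feasible in (3.1), and so $a\le(1+C\sqrt\delta)a_n^*$. For small $\delta$ this is false. Thus the test rejects w.h.p. $\Box$

**Proof of Theorem 3.1(a).** We may take $m_0=0$. By shrinking the maximizer in (3.1), choose $x$ with positive entries that satisfies both constraints strictly and for which $a\le c_*\Psi(x)s^{3/2}$ eventually. With $\sigma=sx_0\sqrt{2\tau(1-\tau)/B}$, this inequality becomes

$$
a^2\le\frac{\sigma s^2(x_1+x_2)^2}{\sqrt\pi A}. \tag{A.5}
$$

In particular $a=O(\sigma^{3/2})$.

*Step 1: a kernel.* Let $\mathcal H$ be the subspace of $L^2(du\,d\Phi(w))$ of functions that satisfy $\int K(u,w)\,d\Phi(w)=0$ for almost all $u$. Let $\mathcal L$ be the orthogonal projection onto the functions that are linear in $w$. The function $\xi(u,w)=I\{u\le w\}-1+\Phi(u)$ belongs to $\mathcal H$. By (A.3), its components $\xi_1=\mathcal L\xi=\phi(u)w$ and $\xi_2=\xi-\xi_1$ both have squared norm $1/(2\sqrt\pi)$.

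Smooth compactly supported functions are dense in $\mathcal H$. Indeed, one can approximate in $L^2$ and then restore the centering with a fixed bump function of $w$. Approximating $2\sqrt\pi(x_1\xi_1+x_2\xi_2)/(x_1+x_2)$ and rescaling, we obtain for every $\delta>0$ a smooth compactly supported $K\in\mathcal H$ with

$$
\langle K,\xi\rangle=1,\qquad\|K\|^2\le\frac{2\sqrt\pi(x_1^2+x_2^2+\delta)}{(x_1+x_2)^2},\qquad\|\mathcal LK\|^2\le\frac{2\sqrt\pi(x_1^2+\delta)}{(x_1+x_2)^2}. \tag{A.6}
$$

*Step 2: a likelihood ratio.* Fix $z$. All estimates below are uniform in $z$. Let $F_n(y)=F(y-ah(z)|z)$. Let $\omega_-$ equal one on $(-\infty,-2\delta]$, vanish on $[-\delta,\infty)$ and be linear in between. Put $\omega_+(y)=\omega_-(-y)$ and

$$
\omega=\frac{\omega_-}{\int\omega_-\,dF_n}-\frac{\omega_+}{\int\omega_+\,dF_n}.
$$

Then $\int\omega\,dF_n=0$, and $\int_{-\infty}^t\omega\,dF_n=1$ for $|t|\le\delta$. For large $n$ we also have $\int\omega^2dF_n\le1/(\tau(1-\tau))+C\delta$.

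Let $\ell=2\sqrt{\log n}$, so that $\sigma\ell\to0$ by (D2). Define

$$
\bar K(w)=\int K(y/\sigma,w)\,dF_n(y),\qquad d(w)=\int_{-\infty}^{\sigma w}\big(K(y/\sigma,w)-\bar K(w)\big)\,dF_n(y),
$$

$$
e(w)=(\tau-F_n(\sigma w))I\{|w|\le\ell\},\qquad c=\frac{\int e\,d\Phi}{\int d\,d\Phi}.
$$

The functions $\bar K$ and $d$ are $O(\sigma)$ and have fixed compact support, and $\int\bar K\,d\Phi=0$. Consequently $\int\bar K(w)F_n(\sigma w)\,d\Phi(w)=O(\sigma^2)$. Together with $\langle K,\xi\rangle=1$ this gives $\int d\,d\Phi=\sigma f(z)+O(\sigma^2)$. Moreover,

$$
e(w)=\big(f(z)(ah(z)-\sigma w)+O(\sigma^2w^2+a^2)\big)I\{|w|\le\ell\}.
$$

Hence $c=ah(z)/\sigma+o(\sqrt\sigma)=O(\sqrt\sigma)$. Now set

$$
r(y,z,w)=1+c\big(K(y/\sigma,w)-\bar K(w)\big)+\big(e(w)-c\,d(w)\big)\omega(y).
$$

We have $\|r-1\|_\infty=O(\sqrt\sigma+\sigma\ell)\to0$. For large $n$ the construction gives the exact identities

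$$
\int r\,d\Phi(w)=1,\qquad\int r\,dF_n(y)=1,\qquad\int_{-\infty}^{\sigma w}r\,dF_n(y)=\tau\quad(|w|\le\ell). \tag{A.7}
$$

*Step 3: the null laws.* Let $P$ be the law (2.2). For a unit vector $b$ with $k$ nonzero entries, let $Q_b$ have density $r(Y,Z,b^tX)$ with respect to $P$. Define $\tilde Q_b$ by replacing the conditional density of $Y$ with $f(y-\sigma b^tX|Z)$ on the event $|b^tX|>\ell$.

By (A.7), $\tilde Q_b$ preserves the law of $(X,Z)$ and satisfies (2.1) with $\vartheta=(0,\sigma b)$. The total variation distance between $Q_b^n$ and $\tilde Q_b^n$ is at most $2ne^{-\ell^2/2}\to0$.

As a function of $y$, $r-1$ has $\gamma$-Hölder norm $O(\sigma^{1/2-\gamma}+\sigma\ell)\to0$. A translation by $O(\sigma\ell)$ changes $f(\cdot|z)$ by $O((\sigma\ell)^{1-\gamma})$ in that norm. Thus $\tilde Q_b\in\mathcal P_0(\gamma,\eta)$ for large $n$.

*Step 4: the size of the perturbation.* In $L^2(P)$ we have

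$$
r(Y,Z,W)-1=\frac{ah}{\sigma}K(Y/\sigma,W)-\sigma fW\omega(Y)+o(s).
$$

For large $n$ the two leading terms have disjoint supports in $Y$. Using (A.5) and (A.6), the quantities of Lemma B.2 therefore satisfy

$$
V=\frac{a^2A}\sigma\|K\|^2+\sigma^2E[f^2\omega^2(Y)]+o(s^2)\le2s^2(\|x\|^2+C\delta),
$$

$$
V_1=\frac{a^2A}\sigma\|\mathcal LK\|^2+\sigma^2E[f^2\omega^2(Y)]+o(s^2)\le2s^2(x_0^2+x_1^2+C\delta).
$$

For small $\delta$, Lemma B.2 shows that a mixture of the laws $\tilde Q_b^n$ is within total variation distance $o(1)$ of $P^n$. Every test of level $\alpha$ on $\mathcal P_0(\gamma,\eta)$ thus has power at most $\alpha+o(1)$. The constant randomized test has power $\alpha$. $\Box$

## B Technical results

Conditions (D1) and (D2) are assumed throughout this section.

**Lemma B.1** *(a) Let $\mathcal F$ be a uniformly bounded class whose $L^2(Q)$ covering numbers at radius $\eta\in(0,1)$ are at most $(p/\eta)^{Ck}$ for all $Q$. There is a constant $C'$ such that, for every deterministic sequence $u$, w.h.p.*

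$$
\sup\{|\mathbb P_n\varphi-E\varphi|:\ \varphi\in\mathcal F,\ E\varphi^2\le u^2\}\le C'(us+s^2).
$$

*(b) Let $v,y>0$ be fixed. Suppose $E\zeta=0$, $E\zeta^2\le v+o(1)$ and $|\zeta|\le Cs^{-1/2}(1+|W|)$ with $W$ standard normal. Then*

$$P(\mathbb P_n\zeta>ys)\le\exp\{-(y^2/(2v)-o(1))H\}.$$

*(c) Let $g$ be independent of $X\sim\mathcal N(0,I_p)$, with $Eg^2\le2$ and $|g|\le Cs^{-1/2}$. Let $\chi$ be a fixed odd 1-Lipschitz function. Then w.h.p.*

$$\sup_{b\in\mathcal B}|\mathbb P_n[g\chi(b^tX)]|\le C's\,(E\chi^2(W))^{1/2},$$

*where $C'$ does not depend on $\chi$.*

The classes used in Appendix A satisfy the condition in (a). They arise by a bounded number of sums and products from fixed bounded functions and from bounded monotone transforms of affine functions of $y$ and at most $2k$ coordinates of $x$. For each of the at most $p^{2k}$ choices of coordinates, such transforms form a VC subgraph class of index $O(k)$.

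**Proof.** (a) We may assume $s\le u\le C$. The maximal inequality for VC type classes [Chernozhukov et al. (2014), Corollary 5.1] bounds the expected supremum by a multiple of

$$u\sqrt{k\log(p/u)/n}+k\log(p/u)/n=O(us+s^2).$$

By Talagrand's inequality [see Bousquet (2002)], the supremum exceeds twice its mean by more than $C(u\sqrt{t/n}+t/n)$ with probability at most $e^{-t}$. Take $t=H$.

(b) Put $\lambda=ys/v$. By Hölder's inequality,

$$E|\zeta|^3e^{\lambda|\zeta|}\le(E\zeta^2)^{3/4}(E\zeta^6e^{4\lambda|\zeta|})^{1/4}=O(s^{-3/4}).$$

Hence $\log Ee^{\lambda\zeta}\le\lambda^2v/2+o(s^2)$, and Chernoff's bound applies.

(c) The set $\mathcal B$ has an $(np)^{-2}$-net with at most $e^{CH}$ points. Apply (b) with $v=2E\chi^2(W)$ and a union bound over this net. The discretization error is at most $(np)^{-2}\|g\|_\infty\mathbb P_n\|X\|=o_P(s)$. $\Box$

The next lemma is a soft covering statement in the tradition of Wyner (1975). Fractional moments were used for such statements by Hayashi (2006), and the block prior is that of Joseph and Barron (2012). Reeves et al. (2019) prove a related result for the Gaussian linear model.

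**Lemma B.2** *Under $P$, let $O$ be a random element independent of $X\sim\mathcal N(0,I_p)$. Let $r=r_n$ satisfy $\int r(o,w)\,d\Phi(w)=1$ and $\|r-1\|_\infty\to0$. Put*

$$
V=E\int(r(O,w)-1)^2d\Phi(w),\qquad V_1=E\Big(\int r(O,w)\,w\,d\Phi(w)\Big)^2 .
$$

*Suppose $\limsup V/(2s^2)<1$ and $\limsup V_1/(2s^2)<\bar\rho$. Let $dQ_b=r(O,b^tX)\,dP$. Then there is a mixture of the $Q_b^n$, over unit vectors $b$ with $k$ nonzero entries, whose total variation distance from $P^n$ tends to zero.*

**Proof.** Form $k$ disjoint blocks of $N=\lfloor p/k\rfloor$ coordinates, so that $k\log N\sim H$. Choose one coordinate uniformly from each block and give it the value $k^{-1/2}$. Let $\bar Q$ be the resulting mixture and $L=d\bar Q/dP^n$.

The function $\varphi(t)=(t-1)/(t+1)$ is bounded, increasing and concave on $[0,\infty)$. By the Cauchy–Schwarz inequality,

$$
E_{\bar Q}\varphi(L)=\frac12E_{P^n}\frac{(L-1)^2}{L+1}\ge\frac14\big(E_{P^n}|L-1|\big)^2 .
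$$

By symmetry, the left side may be computed under $Q_{b^*}^n$ for one fixed $b^*$ in the support of the prior.

For a set $J$ of blocks, let $r_J$ be the $P$-conditional expectation of $r(O,b^{*t}X)$ given $O$ and the coordinates selected by $b^*$ in $J$. Let $T_J$ be the product of $r_J$ over the sample. Under $Q_{b^*}^n$, condition on the $O_i$ and on all selected coordinates. The other coordinates remain independent standard normal. Splitting the prior according to the set $J$ of blocks in which $b$ agrees with $b^*$, we find that the conditional mean of $L$ is at most $1+\Sigma$, where

$$
\Sigma=\sum_{J\ne\emptyset}N^{-|J|}T_J .
$$

By Jensen's inequality it suffices to prove that $\Sigma\to0$ in probability under $Q_{b^*}^n$.

Let $j=|J|$. Conditioning multiplies the squared norm of the Hermite component of order $l$ by $(j/k)^l$. Hence

$$
E_P(r_J-1)^2\le\frac jk\min\Big(V,\ V_1+\frac jkV\Big).
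$$

Since $r_J\to1$ uniformly, we have for fixed $\lambda\in(0,1]$, uniformly in $J$,

$$
E_{Q_{b^*}^n}T_J^\lambda=(E_Pr_J^{1+\lambda})^n\le\exp\Big\{(1+o(1))\frac{\lambda(1+\lambda)}2\,nE_P(r_J-1)^2\Big\}.
$$

By assumption there are thus constants $u_0<1$, $u_1<\bar\rho$ and $\eta>0$ such that, for large $n$,

$$
E_{Q_{b^*}^n}(N^{-j}T_J)^\lambda\le N^{-j\lambda(1-(1+\lambda)u)}
$$

holds with $u=u_0$ for all $j$, and with $u=u_1$ for $j\le\eta k$. We treat the two ranges of $j$ separately, using $(\sum t_i)^\lambda\le\sum t_i^\lambda$.

For $j>\eta k$, choose $\lambda$ with $(1+\lambda)u_0<1$. This part of $\Sigma$ has $\lambda$-th moment at most $2^kN^{-ck}\to0$.

For $j\le\eta k$ there are at most $k^j$ sets of size $j$, and $k=N^{\theta/(1-\theta)+o(1)}$. The resulting geometric series tends to zero provided that

$$
\lambda\big(1-(1+\lambda)u_1\big)>\frac\theta{1-\theta}.
$$

If $\theta=0$, this holds for small $\lambda$. Otherwise take $\lambda=\min\{1,\sqrt\theta/(1-\sqrt\theta)\}$. With this choice the two sides would be equal for $u_1=\bar\rho$, so the inequality holds for $u_1<\bar\rho$. $\Box$

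The last lemma shows that signals above the boundary $\rho(\theta)$ remain detectable when the response depends on $X$ in an arbitrary way. This generality is needed because $H_0$ restricts only one conditional quantile.

**Lemma B.3** *Let $\theta>0$ and $\rho_1>\rho(\theta)$. Consider i.i.d. pairs $(G_i,X_i)$ with $|G_i|\le n^{1/4}$ and $X_i\sim\mathcal N(0,I_p)$, and put $U=n^{-1/2}\sum_iG_iX_i$. There is an event $\mathcal E$, defined through the sample alone, with the following properties along every sequence of such laws.*

*(a) If $G$ is independent of $X$ and $EG^2\to1$, then $P(\mathcal E)\to1$.*

*(b) If $b$ is deterministic, $\|b\|\le1$ and $b$ has at most $k$ nonzero entries, then*

$$P\big(\mathcal E\cap\{b^tU\ge\sqrt{2\rho_1k\log p}\}\big)\to0.$$

**Proof.** Write $\rho=\rho(\theta)$, $L=\log p$ and $\lambda=\sqrt{2\rho L}$. Since $\theta>0$, we have $L\asymp\log n$. Fix $\rho<\rho_3<\rho_2<\rho_1$, and let $\eta>0$ be small in terms of $\theta$ and $\rho_3$. Define

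$$
D=\frac1n\sum_{i\ne i'}G_iG_{i'}X_i^tX_{i'},\qquad\Lambda_j^\pm=\prod_{i=1}^n\Big(1\pm\frac{\lambda G_iX_{ij}}{\sqrt n}\Big),\qquad\Lambda_j=\frac{\Lambda_j^++\Lambda_j^-}2 .
$$

Let $\mathcal E$ be the event that

$$
|\mathbb P_nG^2-1|\le\eta,\qquad\max_j|U_j|\le\sqrt{2(1+\eta)L},\qquad D\le L\sqrt p,
$$

and, in the case $\theta>1/4$, also

$$
\sum_{j=1}^p(\Lambda_j-1)\le p^{1-\theta+\eta}. \tag{B.1}
$$

*Step 1: moments.* Put $v=EG^2$, $\mu=EU$ and $\Gamma=E[G^2XX^t]=vI_p+\Delta$. We have $\operatorname{Var}(\mathbb P_nG^2)\le vn^{-1/2}$. Thus $P(\mathcal E)\to0$ along sequences with $|v-1|>2\eta$, and we may assume $|v-1|\le2\eta$.

Let $M$ be symmetric with Frobenius norm $\|M\|_F=1$. The Gaussian quadratic form $R=X^tMX-\operatorname{tr}M$ satisfies $P(|R|>t)\le2e^{-ct}$. For a large constant $C$ it follows that

$$\operatorname{tr}(M\Delta)=E[G^2R]\le CLv+\sqrt n\,E|R|I\{|R|>CL\}=O(L).$$

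Taking the supremum over $M$, and using Bessel's inequality for $\mu$, we obtain

$$
\|\Delta\|_F=O(L),\qquad\|\mu\|^2\le nv. \tag{B.2}
$$

In particular $\operatorname{Var}(u^tU)=O(L)$ for $\|u\|\le1$. The variance formula for $U$-statistics gives

$$
ED=(1-1/n)\|\mu\|^2,\qquad\operatorname{Var}D\le4\mu^t\Gamma\mu+2\|\Gamma\|_F^2=O(L\|\mu\|^2+p). \tag{B.3}
$$

*Step 2: proof of (a).* Here $\mathbb P_nG^2\to1$ in probability and $\mu=0$. Given the $G_i$, the $U_j$ are independent $\mathcal N(0,\mathbb P_nG^2)$ variables. Together with (B.3), this shows that the first three conditions hold w.h.p.

Given the $G_i$, the $\Lambda_j$ are independent with mean one and variance at most $\exp(\lambda^2\mathbb P_nG^2)$. If $\theta>1/4$, then $1+2\rho=2(1-\theta)$, and (B.1) follows from Chebyshev's inequality.

*Step 3: reductions for (b).* By Step 1 and Chebyshev's inequality, the probability in (b) tends to zero along any subsequence on which one of the inequalities

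$$
b^t\mu\ge\sqrt{2\rho_2kL},\qquad\max_j|\mu_j|\le L,\qquad\|\mu\|^2\le4L\sqrt p \tag{B.4}
$$

fails. We therefore assume (B.4) and prove that $P(\mathcal E)\to0$.

Call $j$ *regular* if $\sum_l\Delta_{jl}^2\le L^{-4}$. By (B.2), only $O(L^6)$ indices are not regular. By (B.4), the sum of $\mu_j^2$ over the support of $b$ is at least $2\rho_2kL$. Hence at least $2(\rho_2-\rho_3)k/L$ of these indices satisfy $\mu_j^2\ge2\rho_3L$. Let $J_1$ consist of the regular ones among them. Then $|J_1|=p^{\theta+o(1)}$, and for regular $j$ and $l$,

$$
\operatorname{Cov}(U_j,U_l)=vI\{j=l\}+O(L^{-2}). \tag{B.5}
$$

*Step 4: counting large coordinates.* Fix $0<t<\sqrt\theta$. We claim that w.h.p.

$$
\#\big\{j\in J_1:\ |U_j|\ge(\sqrt{\rho_3}+t\sqrt v)\sqrt{2L}\big\}\ge p^{\theta-t^2-o(1)}. \tag{B.6}
$$

We use the following case of Theorem 1.1 in Zaitsev (1987). Let $\Xi$ be a sum of independent centered vectors in $\mathbb R^2$, each of norm at most $m$, and let $\Xi'$ be centered Gaussian with the same covariance. For every Borel set $\mathcal A$ and its $\delta$-neighbourhood $\mathcal A^\delta$,

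$$P(\Xi\in\mathcal A)\le P(\Xi'\in\mathcal A^\delta)+Ce^{-c\delta/m},$$

and the same holds with $\Xi$ and $\Xi'$ interchanged.

Truncating the $X_{ij}$ at $L$ changes the relevant probabilities, means and covariances by $O(e^{-cL^2})$. We can then apply the theorem with $m=O(n^{-1/4}L)$ and $\delta=L^{-2}$. At thresholds of order $\sqrt L$, perturbations of order $L^{-2}$ in the threshold or the covariance change Gaussian tail probabilities by a factor $1+o(1)$.

By (B.5), the events
$$\{\operatorname{sign}(\mu_j)(U_j-\mu_j)\ge t\sqrt{2vL}\},\qquad j\in J_1,$$
therefore have probabilities $(1+o(1))\pi_n$, and their pairwise intersections have probabilities $(1+o(1))\pi_n^2$, uniformly. Here $\pi_n=1-\Phi(t\sqrt{2L})=p^{-t^2+o(1)}$. Since $|J_1|\pi_n\to\infty$, Chebyshev's inequality proves (B.6).

If $\theta\le1/4$, then $\sqrt{\rho_3}+\sqrt\theta>1$. For $t$ close to $\sqrt\theta$ and small $\eta$, (B.6) contradicts the bound on $\max_j|U_j|$ in $\mathcal E$. This proves (b) in that case.

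*Step 5: the case $\theta>1/4$.* Take $t=\sqrt\rho<\sqrt\theta$. W.h.p. $\max_{i,j}|X_{ij}|\le L$, so all factors of $\Lambda_j^\pm$ are $1+o(1)$ and all $\Lambda_j^\pm$ are positive. Bernstein's inequality, after the same truncation, gives $n^{-1}\sum_iG_i^2X_{ij}^2=v+o_P(1)$ uniformly over regular $j$. Expanding the logarithm, we obtain

$$\Lambda_j\ge\tfrac12\exp\{\lambda|U_j|-\lambda^2(v+o_P(1))/2\}\qquad(j\in J_1).$$

Combined with (B.6), this shows that w.h.p.

$$
\sum_{j\in J_1}\Lambda_j\ge p^{\,\theta+2\sqrt{\rho\rho_3}-\rho(1-\sqrt v)^2-o(1)}\ge p^{1-\theta+2\eta}. \tag{B.7}
$$

The last inequality holds for small $\eta$, because $\theta+2\rho=1-\theta$ and $\rho_3>\rho$.

It remains to show that the other coordinates cannot offset this sum. Let $J_2$ be the set of regular $j$ with $\lambda|\mu_j|\le1$. It is disjoint from $J_1$. By (B.4), its complement has $O(L^2\sqrt p)=o(p^{1-\theta})$ elements.

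We have $E\Lambda_j^\pm=(1\pm\lambda\mu_j/n)^n$, and hence $E\Lambda_j\ge1$. For $j\in J_2$,

$$E(\Lambda_j^\pm)^2\le\exp(2+\lambda^2\Gamma_{jj})=O(p^{2\rho v}).$$

For distinct $j,l\in J_2$ put $\Sigma_{jl}=\Delta_{jl}-\mu_j\mu_l/n$ and $w_j=(1\pm\lambda\mu_j/n)^{n-1}=O(1)$. Independence of the observations gives

$$
\begin{aligned}
\operatorname{Cov}(\Lambda_j^\pm,\Lambda_l^\pm)&=E\Lambda_j^\pm\,E\Lambda_l^\pm\Big[\Big(1+\frac{\lambda^2\Sigma_{jl}/n}{(1\pm\lambda\mu_j/n)(1\pm\lambda\mu_l/n)}\Big)^n-1\Big]\\
&=\lambda^2w_jw_l\Sigma_{jl}+O(\lambda^4\Sigma_{jl}^2).
\end{aligned}
$$

By (B.2), $\sum_{j\ne l}\Sigma_{jl}^2=O(L^2)$. The Cauchy–Schwarz inequality then shows that these covariances sum to $O(L^4p)$. Therefore

$$
\operatorname{Var}\Big(\sum_{j\in J_2}\Lambda_j\Big)=O\big(p^{1+2\rho v}+L^4p\big)=o\big(p^{2(1-\theta+\eta)}\big),
$$

and $\sum_{j\in J_2}(\Lambda_j-1)\ge-p^{1-\theta+\eta}$ w.h.p. Using (B.7) and the positivity of the remaining $\Lambda_j$, we conclude that w.h.p.

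$$
\sum_{j=1}^p(\Lambda_j-1)\ge p^{1-\theta+2\eta}-p^{1-\theta+\eta}-o(p^{1-\theta}).
$$

This violates (B.1) and completes the proof. $\Box$
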